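# Why Smooth Critical Networks Train at Width Nearly Linear or Quadratic in the Depth: A Measure Transport Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Criticality of the parallel and perpendicular susceptibilities is used to predict which deep networks can be trained, although it describes only the initialization. We prove that it implies trainability at finite width for two classes of fully connected networks with smooth activations. The setting is the square loss, Gaussian weights in the tangent kernel parametrization, a read-out of unit variance and non-parallel inputs of equal norm. Gradient descent converges geometrically to zero loss, with high probability, in the following cases.

- The width is nearly linear in the depth, for tanh networks without biases and for the Modified Rectified Power Unit (MRePU) networks of Kim and Kang.
- The width is nearly quadratic in the depth, for activations with bounded first and second derivatives, started at a stable edge-of-chaos fixed point with positive bias variance.

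The hidden factors are polynomial in the sample size, the label norm, the inverse input separation, the inverse least eigenvalue of the limiting tangent kernel, and logarithms. The proof rests on a general theorem which bounds the density of the trained weights relative to their initial Gaussian law.

## 1 Introduction

### 1.1 Criticality and Trainability

A random deep network transmits signals through many layers only if its weight and bias variances are tuned. Poole et al. (2016) and Schoenholz et al. (2017) located this tuning at the edge of chaos, and the latter found experimentally that very deep networks train only near it. The effective theory of Roberts, Yaida and Hanin (2022) expresses it through two susceptibilities, $\chi_\parallel$ and $\chi_\perp$.

Kim and Kang (2024) showed that $\chi_\parallel/\chi_\perp=(2p-1)/p$ for the Rectified Power Unit (RePU) of order $p$, which excludes criticality when $p\ge2$. They introduced the MRePU $\sigma(z)=z(z+1)_+^p$, with an initialization rule that controls both susceptibilities. Their stability results concern infinite width at initialization, and their evidence for trainability is experimental.

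Finite-width results at initialization include those of Hanin and Nica (2020), Li, Nica and Roy (2022) and Hanin (2024). The neural tangent kernel (NTK) of Jacot et al. (2018) was studied at criticality and infinite width by Xiao et al. (2020).

### 1.2 Convergence of Gradient Descent

For smooth activations and depth $L$, Du et al. (2019) proved convergence at width exponential in $L$. Banerjee et al. (2023) obtained Hessian bounds polynomial in $L$ for weight variances below the critical value. For ReLU, polynomial width suffices (Allen-Zhu et al., 2019), with a factor $L^{12}$ in Zou and Gu (2019).

Nearly linear width is known to suffice for linear networks (Du and Hu, 2019). Gaussian linear networks of width $L^{1-c}$ need superpolynomially many steps (Hu et al., 2020).

The convergence proofs above control the network at every point of a ball around the initialization, so they pay for the worst perturbation in that ball.

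### 1.3 Transport of Gaussian Measures

We show instead that gradient descent avoids the bad perturbations. Write $f$ for the vector of outputs and $\mathcal L=\sum_i\partial_i^2-\theta\cdot\nabla$ for the Ornstein–Uhlenbeck operator on the weights. The rate at which training compresses Gaussian measure is determined by the trace of the NTK and by $\mathcal Lf$. If the total compression is at most $e^{q/4}$, an event of initial probability $e^{-q}$ stays unlikely.

Such changes of variables go back to Ramer (1974) and Cruzeiro (1983), and Bourgain (1994) used an invariant measure to continue solutions of a PDE. For noisy training at positive temperature, Tsipory et al. (2026) used a thermodynamic argument to obtain convergence to a small loss floor. Our dynamics has no noise, and we must also prove that a finite gradient step is injective on a large set. For this we use a local version of the Gaussian Lusin–Lipschitz theorem of Ambrosio, Bruè and Trevisan (2018), proved with the rotation device of Maurey and Pisier (Pisier, 1986).

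### 1.4 Our Contribution

The results on networks hold in the setting of Definition 1 and hide the factors listed in the abstract.

- **Transfer from initialization to training.** For any model with a locally Lipschitz derivative, sufficiently strong tail bounds at Gaussian initialization imply convergence to zero loss (Theorem 6). The bounds concern the NTK, $\mathcal Lf$ and the Hessian. A local worst-case smoothness constant enters only through its logarithm.
- **Nearly linear width.** Critical networks whose layers become asymptotically linear train at width $\tilde O(L)$ (Theorem 11). This includes tanh at $(C_W,C_b)=(1,0)$ with inputs of order one, and MRePU under the rule of Kim and Kang.
- **Nearly quadratic width at the edge of chaos.** Networks with bounded $\sigma',\sigma''$, started at a stable critical fixed point with $C_b>0$, train at width $\tilde O(L^2)$ (Theorem 11). Here every layer is fully nonlinear.
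- **No hidden dependence on the depth.** In these examples the least eigenvalue of the limiting NTK stays bounded below as $L\to\infty$ (Corollary 12).

## 2 Preliminary

### 2.1 Networks and Training

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for the operator norm. The standard Gaussian measure is $\gamma$, and $\langle\cdot\rangle_K$ is a centered Gaussian expectation with covariance $K$.

**Definition 1 (Network and training).** Let $x_1,\dots,x_m\in\mathbb R^d$ be unit vectors with $|x_a\cdot x_b|\le1-\Delta$ for $a\ne b$, where $0<\Delta\le1$. Let $y\in\mathbb R^m$. The network has $L$ hidden layers of width $n$ and one output:
$$z^{(1)}_i=\sqrt{K^{(1)}}\,w^{(1)}_i\cdot x,\qquad z^{(l+1)}_i=\sqrt{C_b}\,b^{(l+1)}_i+\sqrt{C_W/n}\sum_jw^{(l+1)}_{ij}\sigma(z^{(l)}_j).$$
The activation $\sigma$ is $C^1$, and is $C^2$ outside a finite set. The vector $\theta\in\mathbb R^N$ collects all $w$ and $b$. With $K^{(l+1)}=C_b+C_W\langle\sigma^2\rangle_{K^{(l)}}$, put
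$$f_a(\theta)=z^{(L+1)}(x_a)/\sqrt{K^{(L+1)}},\qquad r=f-y,\qquad J=Df,\qquad\Theta=JJ^\top/L.$$
Gradient descent is
$$\theta_0\sim\gamma,\qquad\theta_{k+1}=\theta_k+\eta F(\theta_k),\qquad F=-J^\top r/L.\tag{1}$$

### 2.2 Critical Networks

**Definition 2 (Rescaled activations and susceptibilities).** Put $u^l=z^{(l)}/\sqrt{K^{(l)}}$ and
$$\phi_l(u)=\sqrt{C_W/K^{(l+1)}}\;\sigma\big(\sqrt{K^{(l)}}u\big),\qquad\chi^l_\parallel=\langle u\phi_l\phi_l'\rangle_1,\qquad\chi^l_\perp=\langle\phi_l'^2\rangle_1.$$
These are the usual susceptibilities multiplied by $K^{(l)}/K^{(l+1)}$.

**Definition 3 (Critical networks).** A network is *critical of type I*, with constant $C_0$, if $C_b=0$, $\sigma(0)=0$, and the following hold.

- For all $j\le l\le L$, we have $\prod_{i=j}^l|\chi^i_\parallel|\le C_0$ and $\prod_{i=j}^l\chi^i_\perp\le C_0$.
- There are numbers $|a_l|\le C_0l^{-1/2}$ with $|\phi_l''(u)-a_l|\le C_0l^{-1}(1+|u|)^{C_0}$.

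It is *critical of type II* if $\sigma'$ and $\sigma''$ are bounded, $C_b>0$, $K^{(l)}=K^\star$ for all $l$, $\chi_\perp=1$ and $|\chi_\parallel|<1$.

To treat both types together, set
$$\nu_l=1/l\ \text{(type I)},\qquad\nu_l=1\ \text{(type II)},\qquad s_l=\frac1{l\nu_l},\qquad\Lambda=L\nu_L.$$
Thus $\Lambda=1$ in type I and $\Lambda=L$ in type II. Constants $c,C$ depend only on $C_0$, or on $(\sigma,C_W,C_b,K^\star)$, respectively.

In both types $u^{l+1}_i=\beta b_i+n^{-1/2}\sum_jw_{ij}\phi_l(u^l_j)$, with $\beta=0$ or $\beta^2=C_b/K^\star$. We abbreviate $\phi_a=\phi_l(u_a)$, where $a$ indexes the input. The infinite-width kernels start from $\bar Q^1=\bar V^1=(x_a\cdot x_b)$ and satisfy
$$\bar Q^{l+1}_{ab}=\beta^2+\langle\phi_a\phi_b\rangle_{\bar Q^l},\qquad\bar\chi^l_{ab}=\langle\phi_a'\phi_b'\rangle_{\bar Q^l},\qquad\bar V^{l+1}_{ab}=\bar Q^{l+1}_{ab}+\bar\chi^l_{ab}\bar V^l_{ab}.\tag{2}$$
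The limiting NTK is $\bar\Theta=\bar V^{L+1}/L$. We have $\bar Q^l_{aa}=1$, $|\bar\chi^l_{ab}|\le\chi^l_\perp$ and $|\bar V^l_{ab}|\le Cl$.

The Hermite expansion gives $\bar Q^{l+1}_{ab}=c_l(\bar Q^l_{ab})$ and $\bar\chi^l_{ab}=c_l'(\bar Q^l_{ab})$. Here $c_l(\rho)=\sum_ip_{l,i}\rho^i$ is a probability generating function with
$$p_{l,0}\ge\beta^2,\qquad p_{l,1}=\langle\phi_l'\rangle_1^2,\qquad p_{l,2}=\tfrac12\langle\phi_l''\rangle_1^2,\qquad c_l''(1)=\langle\phi_l''^2\rangle_1.$$

## 3 From Initialization to Training

In this section $f:\mathbb R^N\to\mathbb R^m$ is any map with a locally Lipschitz derivative, and $L\ge1$ is only a scale factor.

**Definition 4 (Regular set).** Let $R,q\ge1$, $H\ge R^2$ and $0<\lambda\le1$. Let $P\ge100\max\{N,L,H,q,1/\lambda\}$ be an integer. A Borel set $\mathcal G$ is *regular* if $\gamma(\mathcal G)\ge1-e^{-q}$ and, at each $\theta\in\mathcal G$:

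1. $\Theta\succeq\lambda I$ and $\operatorname{tr}\Theta\le H$;
2. $J$ is differentiable, $|\mathcal Lf|\le HL/R$ and $|D^2f|\le HL/R$;
3. $J$ is $P$-Lipschitz on the ball of radius $1/P$ around $\theta$.

### 3.1 Injectivity of a Gradient Step

Let $\pi$ be the projection onto the ball of radius $R$ in $\mathbb R^m$. Put $\tilde F=-J^\top\pi(r)/L$, so that $\tilde F=F$ where $|r|\le R$.

**Lemma 5.** If a regular set exists, then $\tilde F$ is $12H\sqrt q$-Lipschitz on a Borel set $\mathcal G_1$ with $\gamma(\mathcal G_1)\ge1-20P^3e^{-q}$.

**Proof.** Remove a null set from $\mathcal G$ so that $\pi\circ r$ is differentiable on it. Then $|D\tilde F|\le(R|D^2f|+|J|^2)/L\le2H$ on $\mathcal G$. On each ball in condition 3, $\tilde F$ is $2P^2$-Lipschitz.

**Step 1: random arcs.** Let $x,\xi$ be independent standard Gaussian vectors and put $x_\alpha=x\cos\alpha+\xi\sin\alpha$. The flow $(x,\xi)\mapsto(x_\alpha,\partial_\alpha x_\alpha)$ preserves $\gamma\otimes\gamma$. By Gaussian concentration, the set
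$$\mathcal B=\{x\notin\mathcal G\}\cup\{x\in\mathcal G,\ |D\tilde F(x)\xi|>5H\sqrt q\}$$
has measure at most $2e^{-q}$. The maximal ergodic inequality states that the supremum of the forward time averages of $1_{\mathcal B}$ exceeds $t$ with probability at most $\mathbb P(\mathcal B)/t$. Hence, outside an event of probability $5P^3e^{-q}$:

- $|x|^2+|\xi|^2\le P^2$;
- $x_{j/P^2}\in\mathcal G$ for $j=0,\dots,2P^2$;
- for every $\alpha>0$, the flow spends time at most $\alpha/(2P^3)$ in $\mathcal B$ during $[0,\alpha]$.

The first two properties make $\alpha\mapsto\tilde F(x_\alpha)$ a $2P^3$-Lipschitz function on $[0,\pi/2]$. The third then gives
$$|\tilde F(x_\alpha)-\tilde F(x)|\le6H\sqrt q\,\alpha\qquad(0\le\alpha\le\pi/2).\tag{3}$$
Let $\mathcal G_1$ consist of those $x$ for which (3) fails with $\xi$-probability at most $1/4$. Markov's inequality gives the stated measure.

**Step 2: two arcs meet.** Take distinct $x,x'\in\mathcal G_1$, put $\alpha=\arctan|x-x'|$, and let $v$ be the unit vector from $x$ towards $x'$. Then
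$$x'\cos\alpha+\xi\sin\alpha=x\cos\alpha+(\xi+v)\sin\alpha.$$
The laws of $\xi$ and $\xi+v$ differ by less than $0.4$ in total variation. Since $\frac14+\frac14+0.4<1$, some $\xi$ satisfies (3) for both $(x',\xi)$ and $(x,\xi+v)$. The two arcs share their endpoint, so $|\tilde F(x)-\tilde F(x')|\le12H\sqrt q\,\alpha$. Finally, $\alpha\le|x-x'|$. ∎

### 3.2 The Transfer Theorem

**Theorem 6.** Let $\mathcal G$ be regular, and suppose that
$$q\ge\frac{200H\log P}{\lambda},\qquad e^{-q/8}\le\eta\le\frac{\lambda}{24H(H+\sqrt q)}.$$
With probability at least $1-e^{-q/2}-\gamma(|r|>R)$, the iterates (1) satisfy
$$|r(\theta_k)|\le(1-\eta\lambda/2)^k|r(\theta_0)|\qquad\text{for all }k\ge0,$$
and each $\Theta(\theta_k)$ is within $P^{-2}$ of $\Theta(\mathcal G)$ in operator norm.

**Proof.** Put $T_t=\mathrm{id}+t\eta F$ for $0\le t\le1$, and $\mathcal A=\mathcal G\cap\mathcal G_1\cap\{|r|\le R\}$.

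**Step 1: compression in one step.** By Lemma 5, $T_t$ is injective on $\mathcal A$. On this set $DF$ is symmetric, $|DF|\le2H$, $|F|\le H$, and
$$\operatorname{div}F-\theta\cdot F=-\operatorname{tr}\Theta-\frac{r\cdot\mathcal Lf}{L}\ge-2H.$$
Apply $\log(1+z)\ge z-z^2$, valid for $|z|\le\frac12$, to the eigenvalues of $t\eta DF$. This gives
$$\log\det DT_t-\tfrac12|T_t\theta|^2+\tfrac12|\theta|^2\ge-2\eta H-\tfrac92\eta^2H^2\ge-3\eta H.$$
By the change of variables formula for injective locally Lipschitz maps, every Borel set $\mathcal S$ satisfies
$$\gamma(\mathcal A\cap T_t^{-1}\mathcal S)\le e^{3\eta H}\gamma(\mathcal S).$$

**Step 2: the iterates remain typical.** Let $k_0=\lceil14\log P/(\eta\lambda)\rceil$ and $E_k=\{\theta_0,\dots,\theta_{k-1}\in\mathcal A\}$. We have $3\eta H(k_0+1)\le q/4$. Iterating Step 1 gives, for $k\le k_0$,
$$\mathbb P(E_k,\ \theta_k\in\mathcal S)\le e^{q/4}\gamma(\mathcal S),\qquad\mathbb P(E_{k+1},\ T_t\theta_k\in\mathcal S)\le e^{q/4}\gamma(\mathcal S).\tag{4}$$
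For each $k\le k_0$, discard the following events:

- $E_k$ holds and $\theta_k\notin\mathcal G\cap\mathcal G_1$;
- $E_{k+1}$ holds and $T_{j/P}\theta_k\notin\mathcal G$ for some $j\in\{0,\dots,P\}$;
- $E_{k+1}$ holds and $\{t:T_t\theta_k\notin\mathcal G\}$ has length greater than $P^{-2}$.

By (4) and Markov's inequality, their union has probability at most $21P^3e^{-3q/4}$. Since $k_0+1\le P^2e^{q/8}$ and $P\le e^{q/200}$, the total over $k$ is at most $e^{-q/2}$. Discard also the event $|r(\theta_0)|>R$.

**Step 3: descent.** Suppose that $\theta_0,\dots,\theta_k\in\mathcal A$ with $k\le k_0$. The segment from $\theta_k$ to $\theta_{k+1}$ has length at most one. The second exclusion therefore makes $J$ a $P$-Lipschitz function on it. By the third exclusion, $J$ varies along it by at most
$$(HL/R+1/P)|\eta F|\le2HL|\eta F|/R.$$
Since $|F|^2\le H|r|^2/L$, we obtain
$$|r(\theta_{k+1})|\le\big(\|I-\eta\Theta\|+2\eta^2H^2\big)|r(\theta_k)|\le(1-\eta\lambda/2)|r(\theta_k)|.$$
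With the first exclusion, induction shows that $\theta_k\in\mathcal A$ for all $k\le k_0$. Moreover $|r(\theta_{k_0})|\le RP^{-7}\le P^{-6}$.

**Step 4: all later steps.** On the ball of radius $P^{-4}$ around $\theta_{k_0}$, $J$ differs from $J(\theta_{k_0})$ by at most $P^{-3}$. A step that stays in this ball multiplies $r$ by $I-\eta\bar JJ^\top/L$, where $\bar J$ is the average of $J$ over the step. Both $\bar JJ^\top/L$ and $\Theta$ are within $P^{-2}\le\lambda/2$ of $\Theta(\theta_{k_0})$. Such a step therefore contracts $|r|$ by the factor $1-\eta\lambda/2$.

A step that starts in the ball has length at most $2\eta\sqrt H|r|$. By induction the lengths sum to at most $4\sqrt HP^{-6}/\lambda<P^{-4}$, so the iterates never leave the ball. ∎

## 4 Critical Networks at Finite Width

We now construct a regular set. In type II the exponent $q$ will be of order at least $L$, so estimates of a fixed number of moments would not suffice.

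### 4.1 Susceptibility Calculation

Let $\xi$ be an independent copy of $\theta$. Dots denote derivatives at $\alpha=0$ along $\theta\cos\alpha+\xi\sin\alpha$. At the output,
$$\dot f_a=\xi\cdot\nabla f_a,\qquad\mathbb E_\xi\ddot f_a^{\,2}=(\mathcal Lf_a)^2+2|D^2f_a|^2.\tag{5}$$
For $h=\phi_l(u)$ we have $\dot h=\phi_l'\dot u$ and $\ddot h=\phi_l'\ddot u+\phi_l''\dot u^2$.

Condition on $\theta$ and $\xi$ in the layers below $l$. The vectors $(u_a,\dot u_a,\ddot u_a)_{a\le m}$ of the neurons in layer $l$ are then i.i.d. centered Gaussian. Denote their conditional covariances by
$$Q_{ab}=\langle u_au_b\rangle,\quad X_{ab}=\langle u_a\dot u_b\rangle,\quad V_{ab}=\langle\dot u_a\dot u_b\rangle,\quad Y_a=\langle u_a\ddot u_a\rangle,\quad S_a=\langle\ddot u_a^2\rangle.$$
Write $[\,\cdot\,]$ for the average over the neurons of layer $l$. Differentiating the layer map gives
$$\begin{aligned}&Q^{l+1}_{ab}=\beta^2+[h_ah_b],\qquad X^{l+1}_{ab}=[h_a\dot h_b],\qquad V^{l+1}_{ab}=Q^{l+1}_{ab}+[\dot h_a\dot h_b],\\&Y^{l+1}_a=[h_a\ddot h_a]-Q^{l+1}_{aa},\qquad S^{l+1}_a=[\ddot h_a^2]-2Y^{l+1}_a+4V^{l+1}_{aa}-5Q^{l+1}_{aa}.\end{aligned}\tag{6}$$
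The initial values are $Q=V=\bar Q^1$, $X=0$, $Y_a=-1$ and $S_a=1$. We also use
$$U_{ab}=Q_{aa}+Q_{bb}-2Q_{ab},\qquad Z_{ab}=X_{ba}-X_{aa},\qquad\bar U_{ab}=2-2\bar Q_{ab}.$$

**Lemma 7.** Fix a layer, write $\nu=\nu_l$, and suppose that $Q_{aa},Q_{bb}\in[\frac12,2]$. Put
$$g(K)=\langle\phi^2\rangle_K,\qquad\chi_{ab}=\langle\phi_a'\phi_b'\rangle_Q,\qquad B_{ab}=\chi_{ab}+\langle\phi_a''\phi_b\rangle_Q-g'(Q_{aa}).$$

(i) The functions $g'$ and $\chi_{ab}$ are $C\nu$-Lipschitz, $g'(1)=\chi_\parallel^l$, and $|B_{ab}|\le C\nu(U_{ab}+|Q_{aa}-Q_{bb}|)$. In the coordinates $(Q_{aa},Q_{bb},U_{ab})$, the gradient of $\langle(h_a-h_b)^2\rangle$ is $(-B_{ab},-B_{ba},\chi_{ab})$.

(ii) We have
$$\langle h_a\dot h_a\rangle=g'(Q_{aa})X_{aa},\qquad\langle(h_b-h_a)\dot h_a\rangle=\chi_{ab}Z_{ab}+B_{ab}X_{aa},$$
$$\langle\dot h_a\dot h_b\rangle=\chi_{ab}V_{ab}+O\Big(\nu\max_{c,e\in\{a,b\}}X_{ce}^2\Big).$$

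(iii) For a single input, with indices omitted,
$$\langle h\ddot h\rangle=g'(Q)Y+O(\nu V),\qquad\langle\ddot h^2\rangle=\chi S+O\big(\nu(Y^2+V^2+|X|\sqrt{SV})\big).$$

**Proof.** The following expectations are $O(\nu)$:
$$\langle\phi_a''\phi_b''\rangle,\qquad\langle u_a^k\phi_a''\phi_b\rangle\ \ (k=0,2),\qquad\langle u_a^k\phi_a''\phi_b'\rangle\ \ (k=1,3).\tag{7}$$
This is immediate in type II. In type I, up to polynomial factors in $u$,
$$\phi''=a_l+O(\nu),\qquad\phi'=\phi'(0)+O(\sqrt\nu),\qquad\phi=\phi'(0)u+O(\sqrt\nu).$$
Also $|\phi'(0)|\le C$, because $\chi_\perp^l\le C_0$. Every term of order $\sqrt\nu$ in (7) is odd and has mean zero.

These bounds survive mollification, so we may take $\phi$ smooth and pass to the limit afterwards. Gaussian integration by parts gives
$$Q_{aa}\langle\phi_a'''\phi_b'\rangle=\langle u_a\phi_a''\phi_b'\rangle-Q_{ab}\langle\phi_a''\phi_b''\rangle=O(\nu).$$

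For (i), use $\partial_{Q_{aa}}\langle\psi\rangle=\frac12\langle\partial_a^2\psi\rangle$ and $\partial_{Q_{ab}}\langle\psi\rangle=\langle\partial_a\partial_b\psi\rangle$. They give the Lipschitz bound for $\chi_{ab}$, the stated gradient, and
$$g'(K)=\langle\phi'^2\rangle_K+\langle\phi\phi''\rangle_K=\langle u\phi\phi'\rangle_K/K.$$
The derivative of $\langle\phi\phi''\rangle_K$ is $\langle(u^2-K)\phi\phi''\rangle_K/(2K^2)=O(\nu)$. Finally, $B_{ab}$ vanishes when $u_b=u_a$, and its derivatives in $Q_{ab}$ and $Q_{bb}$ are $O(\nu)$.

Part (ii) follows from
$$\langle\psi(u)\dot u_a\rangle=\sum_c\langle\partial_c\psi\rangle X_{ca},\qquad\langle\psi(u)\dot u_a\dot u_b\rangle=\langle\psi\rangle V_{ab}+\sum_{c,e}\langle\partial_c\partial_e\psi\rangle X_{ca}X_{eb}.$$

For (iii), the same identities with $\ddot u$ give $\langle\phi\phi'\ddot u\rangle=g'(Q)Y$ and $\langle\phi'^2\ddot u^2\rangle=\chi S+O(\nu Y^2)$. Write $\dot u=(X/Q)u+v$ and $\ddot u=(Y/Q)u+w$, where $(v,w)$ is independent of $u$. Since $X^2\le QV$, (7) gives $\langle\phi\phi''\dot u^2\rangle=O(\nu V)$. Likewise,
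$$\langle\phi'\phi''\ddot u\dot u^2\rangle=\frac{Y\langle v^2\rangle+2X\langle vw\rangle}{Q}\langle u\phi'\phi''\rangle+\frac{YX^2}{Q^3}\langle u^3\phi'\phi''\rangle=O\big(\nu(|Y|V+|X|\sqrt{SV})\big).$$
The remaining term is $\langle\phi''^2\dot u^4\rangle=O(\nu V^2)$. ∎

**Lemma 8.** For $a\ne b$ and $j\le l$,
$$\bar U^l_{ab}\le Cs_l,\qquad\prod_{i=j}^{l-1}|\bar\chi^i_{ab}|\le\frac{Cs_l}{\Delta s_j}.$$

**Proof.** Type I is immediate. In type II this is the classical estimate for a critical branching process. Write $c=c_l$, $p_0=p_{l,0}$, $\rho_l=\bar Q^l_{ab}$ and $e_l=1-\rho_l$. Since $p_0>0$ and $c'(1)=1$, we have $p_0<1$ and $c''(\frac12)>0$.

The inequalities $c(\rho)\ge p_0-|\rho|$ and $1-|c(\rho)|\ge(1-p_0)(1-|\rho|)$ show that $\rho_l$ becomes nonnegative within $C$ layers, with $e_l\ge\Delta/C$ at that time. It then stays nonnegative.

On $[0,1]$, the difference $c(\rho)-\rho=\int_\rho^1(t-\rho)c''(t)\,dt$ is comparable to $(1-\rho)^2$. Also $e_{l+1}\ge(1-p_0)e_l$. Hence $1/e_{l+1}-1/e_l$ lies between two positive constants, and $\Delta/(Cl)\le e_l\le C/l$. Convexity gives $c'(\rho_l)\le e_{l+1}/e_l$ when $\rho_l\ge0$, and $|c'|\le1$ always. The product telescopes. ∎

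### 4.2 Large Deviations at Initialization

We need a standard truncated form of Bernstein's inequality.

**Lemma 9.** Let $A_i$ and $G_i\ge1$ be adapted, for $i\le N_0$. Suppose that $|A_i|\le G_i^k$ for a fixed $k\ge2$, and that $\mathbb E_{i-1}e^{G_i^2/C_1}\le C_1$. For deterministic weights $|\omega_i|\le1$ and $q\ge1+\log N_0$,
$$\Big|\sum_i\omega_i(A_i-\mathbb E_{i-1}A_i)\Big|\le C\big(|\omega|\sqrt q+q^{k/2}\big)$$
with probability at least $1-Ce^{-q}$. Here $C$ depends only on $k$ and $C_1$.

**Proof.** Put $\tilde A_i=A_i1\{G_i^2\le4C_1q\}$. Truncation changes each term with probability at most $C_1e^{-4q}$, and changes its conditional mean by at most $Ce^{-2q}$. For $|t|\le cq^{1-k/2}$ we have $|t\tilde A_i|\le G_i^2/(2C_1)$. Therefore
$$\mathbb E_{i-1}e^{t\tilde A_i}\le\exp(t\,\mathbb E_{i-1}\tilde A_i+Ct^2).$$
Apply the Chernoff bound with $t=\min\{\sqrt q/|\omega|,\ cq^{1-k/2}\}$. ∎

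**Proposition 10.** For a critical network with $d\le m$, there is a constant $C$ with the following property. Let
$$M\ge\max\{2,m,1/\Delta,\log n\},\qquad q\ge CM\Lambda,\qquad n\ge M^C(qL+q^{k_1}),$$
where $k_1=C$ in type I and $k_1=2$ in type II. Then, on a set of measure at least $1-e^{-q}$:

1. $\|\Theta-\bar\Theta\|\le1/(2M)$, and $Q^{L+1}_{aa}\le2$ for all $a$;
2. $f$ is $C^2$ near $\theta$, and $|\mathcal Lf|+|D^2f|\le M^CL\sqrt{q\Lambda}$;
3. $J$ is $n^C$-Lipschitz on the ball of radius $n^{-C}$ around $\theta$.

**Proof.** Let $\varepsilon=M^{-C_2}$, with $C_2$ chosen in Step 2. We write $\lesssim$ for an inequality up to a factor $M^C$ whose exponent is independent of $C_2$. In particular, $\sum_{j\le L}1/j\lesssim1$.

**Step 1: stopping and fluctuations.** Let $l_*$ be the first layer at which one of the following fails for some inputs:
$$\begin{gathered}|Q_{aa}-1|\le\varepsilon,\qquad|U_{ab}-\bar U_{ab}|\le\varepsilon s_l,\qquad|X_{aa}|,|Z_{ab}|\le\varepsilon\nu_l^{-1/2},\\|V_{ab}-\bar V_{ab}|\le\varepsilon l,\qquad S_a\le\nu_ll^3/\varepsilon.\end{gathered}\tag{8}$$
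Put $l_*=L+2$ if there is none. The event $\{l<l_*\}$ is determined by the layers below $l$. On it the preactivations have densities, so almost surely they avoid the points where $\phi_l$ is not $C^2$.

Each variable is updated by an average in (6). We assign it a scale and a deterministic coefficient.

| Variable | Summand | Scale $\Sigma_l$ | Coefficient $A_l$ |
|---|---|---|---|
| $Q_{aa}$ | $h_a^2$ | $1$ | $\chi^l_\parallel$ |
| $X_{aa}$ | $h_a\dot h_a$ | $\sqrt l$ | $\chi^l_\parallel$ |
| $Y_a$ | $h_a\ddot h_a$ | $(\nu_ll^3/\varepsilon)^{1/2}$ | $\chi^l_\parallel$ |
| $U_{ab}$, $a\ne b$ | $(h_a-h_b)^2$ | $s_l$ | $\bar\chi^l_{ab}$ |
| $Z_{ab}$ | $(h_b-h_a)\dot h_a$ | $\nu_l^{-1/2}$ | $\bar\chi^l_{ab}$ |
| $V_{ab}$ | $\dot h_a\dot h_b$ | $l$ | $\bar\chi^l_{ab}$ |
| $S_a$ | $\ddot h_a^2$ | $\nu_ll^3/\varepsilon$ | $\chi^l_\perp$ |

For $l<l_*$, each summand is bounded by $C\Sigma_lG^k$. Here $G-1$ is the sum of the absolute values of the standardized Gaussians $u_a,u_b,u_a-u_b,\dot u_a,\dot u_b,\ddot u_a$. In type I we can take $k\le C$. In type II we can take $k=3$ in the first three rows and $k=4$ in the others, using $|h_a-h_b|\le C|u_a-u_b|$.

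Put $\Pi_{j,l}=\prod_{i=j+1}^{l-1}A_i$. Every row satisfies $|\Pi_{j,l}|\Sigma_j\lesssim\Sigma_l$. For $U$ this is Lemma 8. In the other rows the scales are nondecreasing and the products are bounded.

Let $\zeta_j$ be the average minus its conditional mean if $j<l_*$, and zero otherwise. Apply Lemma 9 with $3q$ in place of $q$, revealing neurons one at a time. If the constant in the width condition is large enough, then for every row and every $l$,
$$\Big|\sum_{j<l}\Pi_{j,l}\zeta_j\Big|\lesssim\Sigma_l\big(\sqrt{qL/n}+q^{k/2}/n\big)\le\varepsilon^2\Sigma_l.\tag{9}$$
In type II, also take the layer weights from a $\frac12$-net of the unit sphere of $\mathbb R^L$, of size at most $5^L$. Since $q^{3/2}\sqrt L\le q^2+qL$, the first three rows satisfy
$$\Big(\sum_j\zeta_j^2/\Sigma_j^2\Big)^{1/2}\le C\big(\sqrt{q/n}+q^{3/2}/n\big)\le\varepsilon^2/\sqrt L.\tag{10}$$
Because $q\ge CM\Lambda$, all these bounds hold with probability at least $1-e^{-2q}$.

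We use (9) in the following form. If $e_{j+1}=A_je_j+\zeta_j+\varrho_j$ for $j<l$, then
$$|e_l|\lesssim|e_1|+\Sigma_l\Big(\varepsilon^2+\sum_{j<l}|\varrho_j|/\Sigma_j\Big).\tag{11}$$

**Step 2: improving the bounds.** Let $l\le\min\{l_*,L+1\}$ and $\kappa_j=\max_a|Q^j_{aa}-1|$. We treat the variables in an order in which each estimate uses only (8) and the preceding estimates. All remainders come from Lemma 7.

*The variable $Q_{aa}-1$.* The remainder is $O(\nu_j|Q^j_{aa}-1|^2)$. In type I, use (11). In type II, the coefficient and remainder together contract by a factor $1-c$, so (10) gives $\sum_{j\le l}\kappa_j^2\lesssim\varepsilon^4/L$. In both types,
$$\kappa_l+\sum_{j\le l}\nu_j\kappa_j+\sum_{j\le l}\nu_j\kappa_j^2/s_j\lesssim\varepsilon^2.\tag{12}$$

*The variable $U-\bar U$.* Integrate the gradient in Lemma 7(i) along the segment from $\bar Q^j$ to $Q^j$. This gives
$$|\varrho_j|/s_j\le C\big(\varepsilon^2/j+\nu_j\kappa_j+\nu_j\kappa_j^2/s_j\big).$$
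By (11) and (12), $|U^l_{ab}-\bar U^l_{ab}|\lesssim\varepsilon^2s_l$, and hence $|Q^l_{ab}-\bar Q^l_{ab}|\lesssim\varepsilon^2$. For $j<l$ it follows that
$$|\chi_{ab}(Q^j)-\bar\chi^j_{ab}|\lesssim\nu_j\kappa_j+\varepsilon^2/j,\qquad|B_{ab}(Q^j)|\lesssim\nu_j\kappa_j+1/j.\tag{13}$$

*The variable $X_{aa}$.* The remainder is $O(\nu_j\kappa_j|X^j_{aa}|)$. In type I, use (11). In type II, use contraction and $|\zeta_j|\le\varepsilon^2$, which follows from (10). Both give $|X^l_{aa}|\lesssim\varepsilon^2\nu_l^{-1/2}$.

*The variable $Z$.* By (13), $|\varrho_j|/\Sigma_j\lesssim\nu_j\kappa_j+\varepsilon^2/j$. Hence $|Z^l_{ab}|\lesssim\varepsilon^2\nu_l^{-1/2}$.

*The variable $V-\bar V$.* The remainder is
$$Q^{j+1}_{ab}-\bar Q^{j+1}_{ab}+\big(\chi_{ab}(Q^j)-\bar\chi^j_{ab}\big)V^j_{ab}+O(\varepsilon^2).$$
Again $|\varrho_j|/\Sigma_j\lesssim\nu_j\kappa_j+\varepsilon^2/j$, so $|V^l_{ab}-\bar V^l_{ab}|\lesssim\varepsilon^2l$.

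*The variable $Y$.* The remainder is $O(j\nu_j+\nu_j\kappa_j|Y^j_a|)$, and $|Y^j_a|\le\sqrt{2S^j_a}\le2\Sigma_j$. In type I, (11) gives $|Y^l_a|\lesssim l$. In type II, contraction and $|\zeta_j|\le j$, again from (10), give the same bound.

*The variable $S$.* The preceding bounds and (6) give $|\varrho_j|\lesssim\nu_j\kappa_j\Sigma_j+\nu_jj^2$. Thus $|\varrho_j|/\Sigma_j\lesssim\nu_j\kappa_j+\varepsilon/j$, and $S^l_a\lesssim\nu_ll^3$.

Each bound in (8) has improved by a factor $M^C\varepsilon$. Choose $C_2$ so that this factor is less than one and $\varepsilon\le1/(4M^2)$. Then $l_*=L+2$.

**Step 3: removing $\xi$.** Fix $v\in\mathbb R^m$. Let $T$ be the derivative of $n^{-1/2}\sum_av_a\phi_L(u^L_a)$ with respect to the hidden parameters, and let $w$ be the read-out weights. Then
$$L\,v^\top\Theta v=v^\top Q^{L+1}v+|T^\top w|^2,\qquad v^\top V^{L+1}v=v^\top Q^{L+1}v+|T\xi|^2,$$
where only the hidden coordinates of $\xi$ enter. The matrices $T$ and $T^\top$ have the same nonzero singular values, so these two quantities have the same law. Taking $v=e_a\pm e_b$ for coordinate vectors $e_a,e_b$ gives $|\Theta_{ab}-\bar\Theta_{ab}|\lesssim\varepsilon^2$, outside probability $Cm^2e^{-2q}$. For large $C_2$ this proves item 1.

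Conditional Gaussian tails give $|\ddot f_a|\lesssim L\sqrt{q\Lambda}$ and $|\dot u^l_a|^2\le CnLq\le n^3$, outside probability $n^Ce^{-2q}$. For fixed $\theta$, both $\ddot f_a$ and $\dot u^l_a$ are polynomials of degree at most two in $\xi$. By hypercontractivity and the Paley–Zygmund inequality, the norm of each exceeds half its $L^2$ norm with $\xi$-probability at least $c$. With (5), this proves item 2, and also $|Du^l_a|\le n^2$, outside $\theta$-probability $n^Ce^{-2q}$.

We may also assume $|\theta|\le n^2$, since $N\le3n^3$. The total exceptional probability is at most $n^Ce^{-2q}\le e^{-q}$.

**Step 4: a small ball.** Let $\mathcal O$ be the open set on which
$$|\theta|<2n^2,\qquad\tfrac12<Q^l_{aa}<2,\qquad|Du^l_a|<2n^2\qquad\text{for all }l,a.$$
On $\mathcal O$ we have $|u^l_a|\le|\theta|\sqrt{Q^l_{aa}}\le3n^2$. Thus all values of $\phi,\phi',\phi''$ that occur are at most $n^C$ in absolute value.

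The derivative of $u^l_a$ in the parameters of layer $j$ has squared norm $Q^j_{aa}|\partial u^l_a/\partial u^j_a|^2$. Hence $|\partial u^l_a/\partial u^j_a|\le3n^2$. By the chain rule,
$$D^2u^l_a=\sum_{j=2}^l\frac{\partial u^l_a}{\partial u^j_a}\,\mathcal E_j.$$
Here $\mathcal E_j$ consists of the terms $n^{-1/2}w^{(j)}\phi''(Du^{j-1}_a)^{\otimes2}$ and $2n^{-1/2}Dw^{(j)}\phi'Du^{j-1}_a$, the second one symmetrized. So $|D^2u^l_a|$ and $|\nabla Q^l_{aa}|$ are at most $n^C$ almost everywhere on $\mathcal O$.

The points retained in Step 3 satisfy the inequalities defining $\mathcal O$ with margin at least $\frac14$. The largest ball in $\mathcal O$ around such a point therefore has radius at least $n^{-C}$, after enlarging $C$. This proves item 3. ∎

## 5 Trainability of Critical Networks

### 5.1 Convergence Theorem

**Theorem 11.** Consider a critical network with $\bar\Theta\succeq\lambda I$, where $0<\lambda\le1$. Let $0<\delta<1$ and
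$$M\ge\max\{2,\ m,\ |y|,\ 1/\Delta,\ 1/\lambda,\ \log(n/\delta)\}.$$
There are constants $C,C'$, depending only on the data of Definition 3, with the following property. Suppose that
$$\begin{aligned}&n\ge M^CL,&&\eta=M^{-C'}&&\text{in type I},\\&n\ge M^CL^2,&&\eta=M^{-C'}L^{-2}&&\text{in type II}.\end{aligned}$$
Then, with probability at least $1-\delta$, for all $k\ge0$,
$$|f(\theta_k)-y|\le(1-\eta\lambda/4)^k|f(\theta_0)-y|,\qquad\|\Theta(\theta_k)-\bar\Theta\|\le1/M.$$

**Proof.** First-layer weight components orthogonal to all inputs neither move nor affect $f$. We may therefore assume $d\le m$.

Put $R=M^4$ and $q=M^{C_4}\Lambda$, with $C_4$ to be chosen. For $C$ large in terms of $C_4$, Proposition 10 applies. It provides a regular set with $\lambda/2$ in place of $\lambda$ and with
$$H=M^{C_3}\sqrt{q\Lambda},\qquad P=n^{C_3},$$
where the integer $C_3$ does not depend on $C_4$.

Since $\log P\le C_3M$, the first hypothesis of Theorem 6 follows from
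$$\sqrt q\ge400\,C_3M^{C_3+2}\sqrt\Lambda,$$
which holds for large $C_4$. Take
$$\eta=M^{-8}H^{-2}=M^{-8-2C_3-C_4}\Lambda^{-2}.$$
This satisfies the upper bound on $\eta$ because $H\ge\sqrt q$. It satisfies the lower bound for large $C_4$.

Given the hidden layers, each $f_a(\theta_0)$ is Gaussian with variance $Q^{L+1}_{aa}$. Hence $\gamma(|r|>R)\le e^{-q}+2me^{-4M^2}$. Theorem 6 now gives both conclusions, with total failure probability at most $e^{-M}\le\delta$. ∎

### 5.2 Tanh, MRePU and the Edge of Chaos

For MRePU of integer order $p\ge2$, write $g_\sigma(K)=\langle\sigma^2\rangle_K$ and $c_p=3p(2p-1)$. Algorithm 1 of Kim and Kang (2024) sets $C_b=0$ and $K^{(1)}=K_0=\tau/(c_pL)$, and normalizes the read-out as in Definition 1. It takes $C_W$ to be one of $1/g_\sigma'(K_0)$, $1/\langle\sigma'^2\rangle_{K_0}$ and $K_0/g_\sigma(K_0)$.

**Corollary 12.** Theorem 11 applies to the following networks, with constants independent of $L$.

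(a) Let $\sigma=\tanh$ or $\sin$, let $(C_W,C_b)=(1,0)$, and fix any $K^{(1)}>0$. The network is of type I, and one can take $\lambda>0$ depending only on $m$, $\Delta$ and $K^{(1)}$.

(b) An MRePU network initialized as above, with fixed $\tau>0$, is of type I for $L\ge L_0(p,\tau)$. If also $L\ge C\log(2m)/\Delta$, one can take $\lambda=(2m)^{-C/\Delta}$.

(c) For every network of type II with $L\ge Cm/\Delta$, one can take $\lambda=c\Delta/m$. This includes tanh at every point of its critical line with $K^{(1)}=K^\star>0$.

**Proof.** Writing $\circ$ for the entrywise product, (2) gives
$$L\bar\Theta=\sum_{k=1}^{L+1}\bar Q^k\circ\bar\chi^k\circ\cdots\circ\bar\chi^L\ \succeq\ \sum_{k=1}^{L+1}\Big(\prod_{j=k}^Lp_{j,1}\Big)\bar Q^k.\tag{14}$$
The inequality, and the positive semidefiniteness of each term, follow from the Schur product theorem. Similarly $\bar Q^{k+1}\succeq p_{k,1}\bar Q^k$. By diagonal dominance, $(\bar Q^1)^{\circ i}\succeq I/2$ whenever $i\ge\log(2m)/\Delta$.

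**(a)** Put $\sigma_3=\sigma'''(0)<0$. Since $|\sigma(z)|<|z|$ for $z\ne0$, the kernel decreases to zero. Its map is $K+\sigma_3K^2+O(K^3)$, so $K^{(l)}\le C/l$. Taylor expansion gives $|\phi_l''(u)|\le C|u|/l$ and
$$\chi^l_\parallel=1+\sigma_3K^{(l)}+O(l^{-2}),\qquad\chi^l_\perp=1+O(l^{-2}),\qquad p_{l,1}=1+O(l^{-2}).$$
The network is therefore of type I. Each $p_{l,1}$ is positive, so (14) gives $\bar\Theta\succeq c\bar Q^2$. As $\sigma$ is not a polynomial, $p_{1,i}>0$ for some $i\ge\log(2m)/\Delta$. Then $\bar Q^2\succeq p_{1,i}I/2$.

**(b)** As $K\to0$,
$$g_\sigma(K)/K=1+c_pK+O(K^2),\qquad g_\sigma'(K)=1+2c_pK+O(K^2),$$
$$\langle\sigma'^2\rangle_K=1+(7p^2-3p)K+O(K^2).$$
For large $L$, each of the three rules thus gives $1-C/L\le C_Wg_\sigma(K)/K\le1$ on $(0,K_0]$. Hence all $K^{(l)}$ are comparable to $1/L$, and both susceptibilities are $1+O(1/L)$. Also $|\sigma''(z)-2p|\le C|z|(1+|z|)^p$ for $z\ne-1$. This verifies type I, and gives $p_{l,1}\ge1-C/L$ and $p_{l,2}\ge c/L$.

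Let $i=\lceil\log(2m)/\Delta\rceil$, $L\ge4i$ and $k-1\ge L/2$. The coefficient of $\rho^i$ in the composition $c_{k-1}(\cdots c_1(\rho))$ is the probability that a branching process ends with $i$ individuals. Count the histories with one binary split in each of $i-1$ generations and a single child everywhere else. The coefficient is at least
$$\binom{k-1}{i-1}(i-1)!\,(c/L)^{i-1}(1-C/L)^{iL}\ge e^{-C'i}.$$
Thus $\bar Q^k\succeq e^{-C'i}I/2$, and (14) gives the claim.

**(c)** The $k$th term of the first sum in (14) has unit diagonal. By Lemma 8 its off-diagonal entries are at most $Ck/(\Delta L)$ in absolute value. For $k\le c\Delta L/m$ it therefore dominates $I/2$, which gives the bound on $\lambda$.

For tanh and $K^\star>0$, the critical line is $C_W=1/\langle\sigma'^2\rangle_{K^\star}$ and $C_b=K^\star-C_W\langle\sigma^2\rangle_{K^\star}$. The strict Gaussian Poincaré inequality gives $C_b>0$. Since $z\sigma\sigma'>0$ and $\sigma\sigma''<0$ for $z\ne0$,
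$$0<\chi_\parallel=1+C_W\langle\sigma\sigma''\rangle_{K^\star}<1.\qquad∎$$

## 6 Conclusion

For the two classes of Definition 3, control of both susceptibilities at initialization is enough to train the network at finite width. The susceptibilities control the NTK and $\mathcal Lf$. These in turn limit how much gradient descent can compress Gaussian measure, so the estimates at initialization remain valid during training. In particular, the MRePU initialization of Kim and Kang is trainable by gradient descent at width nearly linear in the depth.

The results concern full-batch gradient descent in the kernel regime. They do not address test accuracy or the Adam experiments of Kim and Kang. ReLU is not covered because its derivative is discontinuous, and RePU of order $p\ge2$ is not critical. We have not optimized the powers of $M$, and we do not prove that quadratic width is necessary at the edge of chaos.
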